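# Minimax regression estimation with functional data under long memory covariance conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a regression operator with a known modulus of continuity on a separable semi-metric space. We construct one kernel type estimator that is strongly consistent, uniformly on a given compact subset of the support, for every stationary ergodic sample with integrable response. Suppose further that the modulus is subadditive, the conditional second moment is bounded, and the dependence is restricted only through summed covariances of local averages. Then this estimator attains the minimax rate without knowing the design or the memory. This holds pointwise and, under a monotonicity condition on the covariance bound, uniformly. For Hölder operators, power law memory, exponentially small ball probabilities and sets whose entropy is of lower order, we find the exact minimax constant and show that not knowing the memory costs exactly a factor 2.

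*Key words:* Regression operator, Functional data, Long memory, Minimax rate, Adaptive estimation

## 1 Introduction

Regression on an explanatory curve is now a standard problem in statistics, and the books of Ramsay and Silverman (1997) and Ferraty and Vieu (2006) describe its methods and applications. Curves are often recorded one after another, and their dependence may be very persistent. One speaks of long memory (Beran, 1994) when the covariance at lag $k$ decreases only like

$$k^{-\gamma},\qquad 0<\gamma\le 1. \tag{1}$$

In finite dimension, regression with such errors was studied by Hall and Hart (1990), Csörgő and Mielniczuk (1999) and Yang (2001), among others. For arbitrary ergodic samples no estimator is universally consistent (Nobel, 1999), but Yakowitz et al. (1999) obtained strong consistency in $\mathbb R^d$ when a Lipschitz constant is known. They asked for a procedure that keeps this property and also attains the best rate when the sample happens to belong to a mixing class.

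In infinite dimension, uniform rates and lower bounds for independent data are given by Ferraty et al. (2010) and Mas (2012). Laïb and Louani (2011) treat ergodic data under additional assumptions on the conditional laws given the past. Our starting point is the paper of Benhenni, Hedli-Griche, Rachdi and Vieu (2008), cited below as BHRV. It controls the dependence only through two sums of covariances, states pointwise and uniform convergence in probability of the kernel estimator, and leaves the rates and their optimality open. Later, Benhenni et al. (2017) computed the mean squared error of this estimator under stationary correlated errors, and Wang (2020) studied nearest neighbour estimators. Bouka (2026) gives pointwise upper bounds and uniform consistency for polynomial small ball probabilities and errors independent of the regressors. We know of no matching upper and lower bounds under the covariance conditions of BHRV.

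This paper gives such bounds for an arbitrary design law. We assume that a modulus of continuity of the operator is known, and we combine kernel estimators at several bandwidths. The resulting estimator converges uniformly and almost surely under ergodicity and a first moment (Theorem 4). With a bounded conditional second moment and a subadditive modulus, it is minimax up to constants on all our covariance classes at once. This is true at every point, and also uniformly when the covariance bound satisfies a monotonicity condition (Theorem 5 and Corollary 6). For these classes, this answers the question of BHRV and the analogue of the question of Yakowitz et al. For Hölder operators and designs such as Brownian motion, we also find the exact constants (Theorem 7). Finally, the uniform statement of BHRV needs a stronger bandwidth condition than the printed one. We give the necessary and sufficient condition for doubling designs, Lipschitz kernels and bounded responses, under the same monotonicity condition (Theorem 8).

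Section 2 describes the model and the estimator. Section 3 contains the assumptions and the results, which are proved in Section 4.

## 2 Problem of interest

Let $(H,d)$ be a separable semi-metric space, so that $d$ is symmetric and satisfies the triangle inequality. We observe the first $n$ terms of a sequence $(X_i,Y_i)_{i\ge1}$ of possibly dependent copies of $(X,Y)\in H\times\mathbb R$, where $\mathbb E|Y|<\infty$ and

$$Y_i=r(X_i)+\varepsilon_i,\qquad r(x)=\mathbb E(Y\mid X=x).$$

The errors may depend on the regressors. We denote by $\mu$ the law of $X$ and by $\mathcal B(x,h)$ the closed ball, and we put $\varphi_x(h)=\mu(\mathcal B(x,h))$.

The operator is estimated on a nonempty compact set $S$. For $A\subset S$ we write $\|f\|_A=\sup_A|f|$, and we use outer probabilities when needed. A set is *$h$-separated* if its points are at mutual distances greater than $h$. We let $N(S,h)$ be the least number of balls of radius $h$, centered in $S$, that cover $S$.

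For a kernel $K$, put $\Delta_i(x,h)=K(d(x,X_i)/h)$ and $\Gamma_i(x,h)=Y_i\Delta_i(x,h)$. The kernel estimator is

$$\widehat r_h(x)=\frac{\sum_{i=1}^n\Gamma_i(x,h)}{\sum_{i=1}^n\Delta_i(x,h)},\qquad 0/0=0.$$

We set $m_x(h)=\mathbb E\Delta_1(x,h)$ and $r_h(x)=\mathbb E\Gamma_1(x,h)/m_x(h)$. As in BHRV, the dependence is measured by

$$F_n(x,h)=\sum_{1\le i\ne j\le n}\operatorname{cov}(\Delta_i(x,h),\Delta_j(x,h)),\qquad G_n(x,h)=\sum_{1\le i\ne j\le n}\operatorname{cov}(\Gamma_i(x,h),\Gamma_j(x,h)).$$

To define our estimator, take for each $j\ge0$ a bandwidth $h_j$, a tolerance $b_j\ge0$, a radius $\delta_j$ and a finite set $Z_j\subset S$. We require that every $x\in S$ be within $\delta_j$ of its nearest point $z_j(x)$ in $Z_j$, ties being broken in a fixed way. Put $R_j(x)=\widehat r_{h_j}(z_j(x))$, and let $\pi_j$ be the projection of $\mathbb R$ onto the interval $[R_j(x)-b_j,R_j(x)+b_j]$. The *clipped estimator* is

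$$\widetilde r(x)=\pi_0\circ\pi_1\circ\cdots\circ\pi_{n-1}\,(R_n(x)). \tag{2}$$

Thus we start from the finest estimate and correct it successively by coarser ones. Unless otherwise stated, with $\omega$ the modulus of continuity introduced below, we take

$$\omega(5\delta_j)=2^{-j},\quad h_j=4\delta_j,\quad b_j=2^{1-j},\quad Z_j\text{ a maximal }\delta_j\text{-separated subset of }S. \tag{3}$$

This choice involves neither $\mu$ nor the dependence.

The idea of using known smoothness to truncate differences between scales is due to Yakowitz et al. (1999), and (2) is a variant of their truncated series. It is also related to the rules of Lepski (1990) and of Goldenshluger and Nemirovski (1997), with the roles of bias and noise exchanged.

## 3 Main results

The first three assumptions are in force throughout. The last two enter only through the classes $\mathcal P(v)$.

*About the kernel:* $K$ is nonincreasing on $[0,\infty)$, with $K(0)=1$, $K>0$ on $[0,1)$ and $K=0$ on $(1,\infty)$. We put $\kappa=K(1/2)$. Then $m_x(h)$ is nondecreasing in $h$, and

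$$K(b)\,\varphi_x(bh)\le m_x(h)\le\varphi_x(h),\qquad 0<b<1. \tag{4}$$

*About the concentration of $X$:* $\varphi_x(h)>0$ for all $x\in S$ and $h>0$.

*About the regression operator:* for a known increasing bijection $\omega$ of $[0,\infty)$, such as $\omega(t)=Lt^\beta$,

$$|r(x)-r(y)|\le\omega(d(x,y)),\qquad x,y\in H. \tag{5}$$

*About the moments:* for some $\sigma\ge1$,

$$\mathbb E(Y^2\mid X)\le\sigma^2\quad\text{a.s.} \tag{6}$$

*About the dependence:* a *memory profile* is a function $v_n(u)$ of $n\ge1$ and $u\in(0,1]$ such that $v_n(u)\ge1/(nu)$ and, in each of the two variables,

$$v_n(u)\text{ is nonincreasing and }nu^2v_n(u)\text{ is nondecreasing.} \tag{7}$$

We ask that, for all $n\ge1$, $x\in S$ and $h>0$,

$$\frac{\max\{|F_n(x,h)|,\ \sigma^{-2}|G_n(x,h)|\}}{n^2\,m_x(h)^2}\le v_n(m_x(h)). \tag{8}$$

Under the assumptions of BHRV, the left side is, up to constants, the ratio that they require to tend to zero. We denote by $\mathcal P(v)$ the class of laws of identically distributed sequences with $X\sim\mu$ that satisfy (5), (6) and (8). Some results also use the condition

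$$u\mapsto u\,v_n(u)\ \text{ is nondecreasing for every }n. \tag{9}$$

The main examples are, for a fixed $\mathcal C>0$,

$$v^{\gamma,s}_n(u)=\frac1{nu}+\frac{\mathcal C}{n^\gamma u^s},\qquad 0<\gamma\le1,\quad 0\le s\le2. \tag{10}$$

They satisfy (9) when $s\le1$. For $\gamma<1$ and a suitable $\mathcal C$, they cover the following situations.

- The value $s=0$ covers independent regressors that are independent of errors with covariances of order (1).
- The value $s=1$ covers sequences $\Delta_i$ and $\Gamma_i$ whose correlations are uniformly of order at most (1).
- The value $s=2$ covers sequences $\Delta_i$ and $\Gamma_i$ whose covariances are uniformly of order at most (1), as in the example of BHRV.

For $\gamma=1$ in (1), one replaces $n^{-\gamma}$ by $(1+\log n)/n$, which again gives a profile.

The rates are governed by

$$V_n(A,h)=\sup\Big\{\sum_{z\in Z}v_n(\varphi_z(h)):\ Z\subset A\text{ is }h\text{-separated}\Big\}. \tag{11}$$

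This quantity is finite by compactness and nonincreasing in $h$. For a single point, $V_n(\{x\},h)=v_n(\varphi_x(h))$.

Three lemmas prepare the theorems. The first one is deterministic and holds for any choice of the parameters in (2).

**Lemma 1.** *Let $x\in S$ and $e_j(x)=|R_j(x)-r(x)|$. For every $0\le J\le n$,*

$$|\widetilde r(x)-r(x)|\le\max\Big\{b_J+e_J(x),\ \max_{j<J}\,(e_j(x)-b_j)\Big\}.$$

**Lemma 2.** *Let $P\in\mathcal P(v)$, $z\in S$, $h>0$, $m=m_z(h)$ and $0<t\le\sigma$. Then*

$$P\Big(\Big|\sum_{i=1}^n\Delta_i(z,h)-nm\Big|>\frac{nm}2\Big)\le8v_n(m),\qquad P\big(|\widehat r_h(z)-r_h(z)|>t\big)\le\frac{40\sigma^2v_n(m)}{t^2}.$$

For a Borel function $f$ with $|f|\le\sigma$, let $P_f$ be the law of an independent sequence with $X\sim\mu$, $Y\in\{-\sigma,\sigma\}$ and regression operator $f$. If $f$ satisfies (5), then $P_f$ belongs to every class $\mathcal P(v)$. The next lemma shows that a dependent sample can imitate independent samples having other regression operators.

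**Lemma 3.** *Fix $n$ and $a>0$, and let $r_0$ satisfy (5) and $|r_0|+a\le\sigma$. Let $B_1,\dots,B_k$ be disjoint Borel sets, and let $u_l\in(0,1]$, Borel functions $g_l$ and numbers $p_l\ge0$ satisfy*

$$\mu(B_l)\le u_l,\qquad |g_l|\le a\mathbb 1_{B_l},\qquad p_l\le\frac{\sigma^2v_n(u_l)}{2a^2},\qquad\sum_lp_l\le1.$$

*Assume that $k=1$ or that (9) holds. Then there is a stationary ergodic $P\in\mathcal P(v)$, with $|Y|=\sigma$ and regression operator $r_0$, such that every event $E$ determined by the first $n$ observations satisfies*

$$P(E)\ge\frac1{2e}\sum_{l=1}^kp_l\,\big\{P_{r_0+g_l}(E)+P_{r_0-g_l}(E)\big\}.$$

We begin with consistency, which needs no quantitative condition on small balls or on entropy.

**Theorem 4.**

*(i) If the sequence is stationary and ergodic, then $\|\widetilde r-r\|_S\to0$ almost surely.*

*(ii) If $\mathbb EY^2<\infty$, and $F_n(x,h)$ and $G_n(x,h)$ are $o(n^2)$ for each fixed $x\in S$ and $h>0$, then $\|\widetilde r-r\|_S\to0$ in probability.*

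*(iii) Suppose that $\widehat r_{h(n)}(x)\to r(x)$ in probability for every $x\in S$, as in Theorem 3 of BHRV. If all the bandwidths $h_j$ in (3) are replaced by $h(n)$, then $\|\widetilde r-r\|_S\to0$ in probability.*

Our main theorem bounds the error from both sides, for every sample size and every design law.

**Theorem 5.** *Let $v$ be a memory profile, and let $A$ be either $S$ or a single point of $S$.*

*(i) For every $h>0$ with $\omega(5h)\le1$, the estimator defined by (2) and (3) satisfies*

$$\sup_{P\in\mathcal P(v)}P\big(\|\widetilde r-r\|_A>8\,\omega(5h)\big)\le\frac{54}{\kappa^2}\,\frac{\sigma^2V_n(A,h)}{\omega(5h)^2}.$$

*(ii) Assume that $\omega$ is subadditive, and that $A$ is a point or (9) holds. For every $h>0$ with $\omega(h)\le1$ and every estimator $T$,*

$$\sup_{P\in\mathcal P(v)}P\Big(\|T-r\|_A\ge\frac{\omega(h)}4\Big)\ge\frac1{16}\min\Big\{1,\ \frac{\sigma^2V_n(A,h)}{\omega(h)^2}\Big\}.$$

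*In (ii), $T$ may depend on $\mu$, $\sigma$ and $v$, and the supremum may be restricted to stationary ergodic laws with $|Y|=\sigma$.*

**Corollary 6.** *Under the assumptions of Theorem 5(ii), let $0<\alpha<1/16$ and suppose that*

$$\rho_n:=\inf\{\omega(h):\ \sigma^2V_n(A,h)\le\alpha\,\omega(h)^2\}\le\kappa/40.$$

*Then $\|\widetilde r-r\|_A\le320\rho_n/\kappa$ with probability at least $1-\alpha$ under every $P\in\mathcal P(v)$. No estimator has this property with the bound $\rho_n/21$.*

For example, let $\omega(t)=Lt^\beta$ with $\beta\le1$, $\varphi_x(h)\asymp h^p$ uniformly on $S$, and $N(S,h)\asymp h^{-q}$. For the profile (10) with $s\le1$, the uniform minimax rate is

$$\max\big\{n^{-\beta/(2\beta+p+q)},\ n^{-\gamma\beta/(2\beta+sp+q)}\big\}.$$

The pointwise rate is given by the same formula with $q=0$, for all $s\le2$. For $s=q=0$ we recover the dichotomy between the independent rate and $n^{-\gamma/2}$ described by Csörgő and Mielniczuk (1999).

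We now turn to infinite dimensional designs. Suppose that, for some $\lambda,\tau>0$, as $h\to0$,

$$\sup_{x\in S}\big|h^\tau\log\varphi_x(h)+\lambda\big|\to0\qquad\text{and}\qquad h^\tau\log N(S,h)\to0. \tag{12}$$

For $\omega(t)=Lt^\beta$, put

$$\ell_n=(\log n)^{-\beta/\tau},\qquad c_{\gamma,s}=L\big(\lambda\max\{1,s/\gamma\}\big)^{\beta/\tau}.$$

The asymptotic constant of a sequence of estimators $T=(T_n)$ is

$$C(T;\gamma,s)=\inf\Big\{c>0:\ \sup_{P\in\mathcal P(v^{\gamma,s})}P(\|T_n-r\|_S>c\,\ell_n)\to0\Big\}.$$

The next result describes all the constants that one sequence of estimators can attain simultaneously.

**Theorem 7.** *Assume (12), and let $\omega(t)=Lt^\beta$ with $0<\beta\le1$.*

*(i) For every $t\ge0$ there is a sequence $T$ of estimators of the form (2) such that*

$$C(T;\gamma,s)\le\max\{t,\ 2c_{\gamma,s}-t\}\quad\text{for all }(\gamma,s)\in(0,1]\times[0,2].$$

*(ii) For every sequence of estimators $T$ there is $t\ge0$ such that the reverse inequality holds for all $(\gamma,s)$.*

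*Consequently,*

$$\inf_TC(T;\gamma,s)=c_{\gamma,s}\qquad\text{and}\qquad\inf_T\ \sup_{\gamma,s}\frac{C(T;\gamma,s)}{c_{\gamma,s}}=2.$$

For instance, let $X$ be a Brownian motion on $[0,1]$, let $d$ be the uniform distance, and let $S$ be the set of absolutely continuous $x$ with $x(0)=0$ and $\int_0^1\dot x^2\le1$. It is classical that $\log\varphi_0(h)\sim-\pi^2/(8h^2)$, that $e^{-1/2}\varphi_0\le\varphi_x\le\varphi_0$ for $x\in S$, and that $\log N(S,h)=O(1/h)$ (Kuelbs and Li, 1993; Li and Shao, 2001). Hence (12) holds. In the example of BHRV, where $s=2$, the minimax uniform error in the above sense is therefore

$$L\Big(\frac{\pi^2}{4\gamma\log n}\Big)^{\beta/2}.$$

The last two results concern the kernel estimator itself and the need to know $\omega$.

**Theorem 8.** *Assume (9), that $K$ is Lipschitz on $[0,\infty)$, and that $\varphi_x(2h)\le D\varphi_x(h)$ for some $D$ and all $x\in S$, $h>0$. Let $h=h(n)\to0$. Then $\|\widehat r_h-r\|_S\to0$ in probability, uniformly over the laws in $\mathcal P(v)$ with $|Y|\le\sigma$, if and only if $V_n(S,h)\to0$.*

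**Proposition 9.** *Let $x\in S$ be such that $\varphi_x(h)\to0$ as $h\to0$. No sequence of estimators converges to $r(x)$ in probability for all stationary ergodic sequences with $X\sim\mu$, $|Y|=1$ and $r$ Lipschitz with an unspecified constant.*

Condition (8) of BHRV corresponds to a single term of the sum in (11), whereas Theorem 8 requires the whole sum to tend to zero. In fact their Theorem 4 does not hold as printed. Take independent uniform $X_i$ on a circle of length one, $Y_i=1$, $K(t)=(1-t)_+$ and $h=\sqrt{\log n}/n$. Their assumptions are satisfied. But the largest gap between the $X_i$ is equivalent in probability to $(\log n)/n$, so with probability tending to one $\widehat r_h$ vanishes somewhere, while $r=1$. Our Theorem 4(iii) shows that clipping restores uniform convergence with the same bandwidth.

Theorem 4(i) extends the uniform consistency result of Yakowitz et al. (1999) to functional data, and Proposition 9 is in the spirit of Nobel (1999). The lower bounds concern the full classes $\mathcal P(v)$; smaller models, such as Gaussian ones, may allow faster rates. When (9) fails, the uniform upper bound remains valid, but we prove a matching uniform lower bound only in the setting of Theorem 7.

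## 4 Proofs

For $z\in S$, the number $r_h(z)$ is a weighted mean of $r$ over $\mathcal B(z,h)$. Hence

$$|r_h(z)-r(x)|\le\omega\big(h+d(x,z)\big). \tag{13}$$

We shall also use the following consequence of (7):

$$v_n(cu)\le c^{-2}v_n(u),\qquad 0<c\le1. \tag{14}$$

**Proof of Lemma 1.** Let $y=\pi_J\circ\cdots\circ\pi_{n-1}(R_n(x))$, with $y=R_n(x)$ if $J=n$. Then $|y-R_J(x)|\le b_J$, so $|y-r(x)|\le b_J+e_J(x)$. For every real $w$, the point $\pi_j(w)$ lies between $w$ and $\pi_j(r(x))$. Therefore

$$|\pi_j(w)-r(x)|\le\max\{|w-r(x)|,\ (e_j(x)-b_j)_+\}.$$

Apply this inequality for $j=J-1,\dots,0$, starting from $y$. □

**Proof of Lemma 2.** We have $\mathbb E\Delta_1^2\le m$, $\mathbb E\Gamma_1^2\le\sigma^2m$ and $nm\le n^2m^2v_n(m)$. So (8) gives

$$\operatorname{var}\Big(\sum_i\Delta_i\Big)\le2n^2m^2v_n(m),\qquad\operatorname{var}\Big(\sum_i\Gamma_i\Big)\le2\sigma^2n^2m^2v_n(m).$$

The first assertion follows from Chebyshev's inequality.

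By (6), $|r_h(z)|\le\sigma$. The variable $M=\sum_i(\Gamma_i-r_h(z)\Delta_i)$ is centered, and its variance is thus at most $8\sigma^2n^2m^2v_n(m)$. Hence

$$P(|M|>tnm/2)\le32\sigma^2v_n(m)/t^2.$$

If $|M|\le tnm/2$ and $\sum_i\Delta_i\ge nm/2$, then $|\widehat r_h(z)-r_h(z)|\le t$. Adding the two probabilities and using $t\le\sigma$ gives the second assertion. □

**Proof of Lemma 3.** We perturb the regression operator by a centered random function that changes slowly in time. Centered random perturbations of a regression model are also considered, in another setting, by Lyubarskaja and Rothenhäusler (2025).

Let $\nu$ give mass $p_l/2$ to each of $g_l$ and $-g_l$, and the remaining mass to the zero function. Let $(W_i)$ be the stationary Markov chain with marginal $\nu$ which, at each step, is redrawn from $\nu$ with probability $1/n$ and is otherwise unchanged. Let the $X_i$ be independent with law $\mu$, and the $U_i$ independent and uniform on $[-\sigma,\sigma]$. The three sequences are taken independent. Put

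$$Y_i=\begin{cases}\sigma&\text{if }U_i\le r_0(X_i)+W_i(X_i),\\-\sigma&\text{otherwise.}\end{cases} \tag{15}$$

Given the chain, the pairs $(X_i,Y_i)$ are independent, with regression operators $r_0+W_i$. Since $\nu$ is symmetric, the unconditional regression operator is $r_0$. The sequence is stationary, and it is ergodic as a factor of a product of mixing systems.

With probability $(1-1/n)^{n-1}\ge1/e$, independently of $W_1$, no redrawing occurs between times $1$ and $n$. This gives the stated bound on $P(E)$.

It remains to check (8) for every sample size $N$. Clearly $F_N=0$. Fix $x$ and $h$, write $\Delta=K(d(x,\cdot)/h)$, and put $m=\int\Delta\,d\mu$ and $m_l=\int_{B_l}\Delta\,d\mu$. For $i\ne j$, conditioning on the chain gives

$$\operatorname{cov}(\Gamma_i,\Gamma_j)=\Big(1-\frac1n\Big)^{|i-j|}\sum_lp_l\Big(\int\Delta g_l\,d\mu\Big)^2.$$

We have $|\int\Delta g_l\,d\mu|\le am_l$, $m_l\le u_l$ and $\sum_lm_l\le m$. Omitting the indices with $m_l=0$, we get

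$$\sum_lp_l\Big(\int\Delta g_l\,d\mu\Big)^2\le\frac{\sigma^2}2\sum_lm_l^2v_n(m_l)\le\frac{\sigma^2}2m^2v_n(m).$$

The last step follows from (7) if $k=1$, and from $m_lv_n(m_l)\le mv_n(m)$ under (9). Moreover,

$$\sum_{1\le i\ne j\le N}(1-1/n)^{|i-j|}\le2N\min(N,n),$$

and (7) gives $\min(N,n)\,v_n(m)\le Nv_N(m)$. Therefore $0\le G_N(x,h)\le\sigma^2N^2m^2v_N(m)$. □

**Proof of Theorem 4.** Fix $J$, let $n\ge J$, and consider the event

$$|\widehat r_{h_j}(z)-r_{h_j}(z)|\le2^{-j}\quad\text{for all }j\le J\text{ and }z\in Z_j. \tag{16}$$

On this event, (13) and (3) give $e_j(x)\le2^{-j}+\omega(5\delta_j)=b_j$ for all $x\in S$ and $j\le J$. Lemma 1 then yields

$$\|\widetilde r-r\|_S\le2b_J=2^{2-J}. \tag{17}$$

The event (16) involves finitely many pairs $(z,h_j)$, which do not depend on $n$, and each $m_z(h_j)$ is positive. In case (i), the ergodic theorem shows that, almost surely, (16) holds for all large $n$. In case (ii), Chebyshev's inequality shows that its probability tends to one.

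In case (iii), we have

$$e_j(x)\le\omega(\delta_j)+\max_{z\in Z_j}|\widehat r_{h(n)}(z)-r(z)|.$$

With probability tending to one, the right side is at most $b_j$ for all $j\le J$, and (17) follows again. Since $J$ is arbitrary, the three assertions are proved. □

**Proof of Theorem 5.** *(i)* Choose $J\ge0$ with $2^{-J-1}<\omega(5h)\le2^{-J}$. Then $\delta_j\ge h$ for $j\le J$. Since $V_n(A,h)\ge1/n$, the claimed bound exceeds one if $J>n$. So we may assume that $J\le n$.

If $x\in S$, $z\in Z_j$ and $d(x,z)\le\delta_j$, then $\mathcal B(x,\delta_j)\subset\mathcal B(z,h_j/2)$. By (4) and (14),

$$v_n(m_z(h_j))\le\kappa^{-2}v_n(\varphi_x(\delta_j)).$$

We use this with $x=z$ when $A=S$, and with $z=z_j(x)$ when $A=\{x\}$. In both cases, for $j\le J$,

$$\sum_{z\in z_j(A)}v_n(m_z(h_j))\le\kappa^{-2}V_n(A,\delta_j)\le\kappa^{-2}V_n(A,h).$$

By Lemma 2, the probability that one of the inequalities in (16) fails at some $z\in z_j(A)$ is at most

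$$\frac{40\sigma^2}{\kappa^2}V_n(A,h)\sum_{j=0}^J4^j\le\frac{54\sigma^2}{\kappa^2}\,4^JV_n(A,h)\le\frac{54}{\kappa^2}\frac{\sigma^2V_n(A,h)}{\omega(5h)^2}.$$

When none fails, the argument leading to (17) gives $\|\widetilde r-r\|_A\le2^{2-J}<8\,\omega(5h)$.

*(ii)* Choose an $h$-separated set $Z\subset A$ with

$$\Sigma:=\sum_{z\in Z}v_n(\varphi_z(h))\ge V_n(A,h)/2.$$

Put $a=\omega(h/2)$, so that $\omega(h)/2\le a\le\omega(h)\le\sigma$, and define

$$g_z=\big(a-\omega(d(z,\cdot))\big)_+,\qquad z\in Z.$$

By subadditivity the functions $\pm g_z$ satisfy (5). They vanish outside the disjoint balls $\mathcal B(z,h/2)$, and $g_z(z)=a$. Let $P$ be given by Lemma 3 with $r_0=0$, $u_z=\varphi_z(h)$ and

$$p_z=v_n(u_z)\min\Big\{\frac{\sigma^2}{2a^2},\frac1\Sigma\Big\}.$$

The total mass of the perturbations satisfies

$$\bar p:=\sum_zp_z\ge\frac14\min\Big\{1,\frac{\sigma^2V_n(A,h)}{\omega(h)^2}\Big\}.$$

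Let $\bar q$ be the largest probability of $\{\|T-r\|_A\ge a/2\}$ under the laws $P$ and $P_{\pm g_z}$, and let $E=\{\max_{z\in Z}|T(z)|\ge a/2\}$. Then $P(E)\le\bar q$ and $P_{\pm g_z}(E)\ge1-\bar q$. Lemma 3 gives $\bar q\ge\bar p(1-\bar q)/e$. Hence $\bar q\ge\bar p/(e+1)\ge\bar p/4$. As $a/2\ge\omega(h)/4$, the result follows. □

**Proof of Corollary 6.** We have $\rho_n>0$ because $V_n\ge1/n$. The function $V_n(A,\cdot)$ is nonincreasing, and $\omega$ is continuous and increasing. It follows that $\sigma^2V_n(A,h)\le\alpha\rho_n^2$ when $\omega(h)>\rho_n$, and that $\sigma^2V_n(A,h)\ge\alpha\rho_n^2$ when $\omega(h)<\rho_n$.

Apply Theorem 5(i) with $\omega(h)=8\rho_n/\kappa$, noting that $\omega(h)\le\omega(5h)\le5\omega(h)\le1$. The error of $\widetilde r$ exceeds $320\rho_n/\kappa$ with probability at most $54\alpha/64$.

Next apply Theorem 5(ii) with $\omega(h)=\rho_n/5$. For any estimator, the supremum over $\mathcal P(v)$ of the probability of an error at least $\rho_n/20$ is at least $\min(1,25\alpha)/16>\alpha$. □

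**Proof of Theorem 7.** For given $(\gamma,s)$, write $\theta=1/\max\{1,s/\gamma\}$, so that $c_{\gamma,s}=L(\lambda/\theta)^{\beta/\tau}$.

*(i)* Put $h_j=1/(j+1)$. By (12), $\log N(S,\epsilon h_j)=o(j^\tau)$ for each fixed $\epsilon>0$. A diagonal argument gives radii $\delta_j=o(h_j)$ and sets $Z_j$ as in Section 2 with $\log|Z_j|=o(j^\tau)$. We use (2) with

$$w_j=(1+h_j)\,\omega(h_j+\delta_j),\qquad b_j=(w_j-t\ell_n)_+.$$

This estimator does not depend on $(\gamma,s)$.

Fix $(\gamma,s)$ and $0<\theta'<\theta$. Let $J=\lfloor(\theta'\log n/\lambda)^{1/\tau}\rfloor$, which is at most $n$ for large $n$. By (12), and by (4) with $b$ arbitrarily close to one,

$$\inf_{z\in S}\ \min_{j\le J}m_z(h_j)=\inf_{z\in S}m_z(h_J)\ge n^{-\theta'+o(1)}.$$

Since $\theta'<1$ and $s\theta'<\gamma$, there is $\eta>0$ such that $v_n^{\gamma,s}(m_z(h_j))\le n^{-\eta}$ for all large $n$, all $z\in S$ and all $j\le J$.

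Apply Lemma 2 at each $z\in Z_j$, $j\le J$, with the threshold $\min\{\sigma,h_j\omega(h_j)\}$. The number of pairs $(j,z)$ is $n^{o(1)}$, and the thresholds are bounded below by a power of $1/\log n$. By (13), with probability at least $1-n^{-\eta+o(1)}$, uniformly over the class, we have $e_j(x)\le w_j$ for all $x\in S$ and $j\le J$. As $w_j-b_j\le t\ell_n$, Lemma 1 then gives

$$\|\widetilde r-r\|_S\le\max\{b_J+w_J,\ t\ell_n\}\le\max\{2w_J-t\ell_n,\ t\ell_n\}.$$

Finally $w_J/\ell_n\to L(\lambda/\theta')^{\beta/\tau}$, and we let $\theta'$ increase to $\theta$.

*(ii)* Let $t=\inf_{\gamma,s}C(T;\gamma,s)$. If this is infinite, any finite value of $t$ will do. Otherwise it suffices to show that $C(T;\gamma,s)\ge2c_{\gamma,s}-t$ for every $(\gamma,s)$. Suppose that this fails for some pair. Then we can choose $c'>C(T;\gamma,s)$, $t'>t$ and $0<c<c_{\gamma,s}$ with $c'+t'<2c$.

Fix $x\in S$, define $h$ by $\omega(h)=c\ell_n$, and put $g=(c\ell_n-\omega(d(x,\cdot)))_+$. By (12),

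$$\varphi_x(h)=n^{-\theta'+o(1)},\qquad\text{where }\theta'=\lambda(L/c)^{\tau/\beta}>\theta.$$

So $\theta'>1$ or $s\theta'>\gamma$, and therefore $v_n^{\gamma,s}(\varphi_x(h))\to\infty$. For large $n$, Lemma 3 applies with

$$k=1,\quad B_1=\mathcal B(x,h),\quad u_1=\varphi_x(h),\quad r_0=-g,\quad g_1=2g,\quad a=2c\ell_n,\quad p_1=1.$$

It gives $P\in\mathcal P(v^{\gamma,s})$, with $r(x)=-c\ell_n$, such that $P(E)\ge P_g(E)/(2e)$ for the event $E=\{T_n(x)\ge(c-t')\ell_n\}$.

The law $P_g$ belongs to all the classes, and in particular to one on which the constant of $T$ is less than $t'$. Since $g(x)=c\ell_n$, it follows that $P_g(E)\to1$. Under $P$, the error on $E$ is at least $(2c-t')\ell_n>c'\ell_n$. This contradicts $c'>C(T;\gamma,s)$.

For the last assertions, note that $\max\{t,2c_{\gamma,s}-t\}\ge c_{\gamma,s}$, with equality at $t=c_{\gamma,s}$. The choice $t=0$ gives a ratio of at most 2 on every class. For any finite $t$, the ratio $(2c_{\gamma,s}-t)/c_{\gamma,s}$ tends to 2 as $\gamma\to0$ with $s>0$ fixed. □

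**Proof of Theorem 8.** We first show that, for $0<\epsilon\le1/2$, there is a constant $C_\epsilon$ such that, for all $n$ and $h$,

$$V_n(S,\epsilon h)\le C_\epsilon V_n(S,h). \tag{18}$$

Let $Z'\subset S$ be $\epsilon h$-separated, and let $Z$ be a maximal $h$-separated subset of $Z'$. Attach each $z'\in Z'$ to a point $z\in Z$ within distance $h$. By doubling, for some $c_\epsilon\in(0,1]$,

$$\varphi_{z'}(\epsilon h/2)\ge c_\epsilon\varphi_{z'}(3h)\ge c_\epsilon\varphi_z(2h).$$

The balls $\mathcal B(z',\epsilon h/2)$ attached to $z$ are disjoint and contained in $\mathcal B(z,2h)$, so there are at most $1/c_\epsilon$ of them. By (14), $v_n(\varphi_{z'}(\epsilon h))\le c_\epsilon^{-2}v_n(\varphi_z(h))$. This proves (18) with $C_\epsilon=c_\epsilon^{-3}$.

*Sufficiency.* Let $Z$ be a maximal $\epsilon h$-separated subset of $S$. By (4), (14) and (18),

$$\sum_{z\in Z}v_n(m_z(4h))\le\sum_{z\in Z}v_n(m_z(h))\le\kappa^{-2}V_n(S,\epsilon h)\to0.$$

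By Lemma 2, with probability tending to one uniformly over the class, all $z\in Z$ satisfy

$$|\widehat r_h(z)-r_h(z)|\le\epsilon,\qquad\sum_i\Delta_i(z,h)\ge\frac{nm_z(h)}2,\qquad\sum_i\Delta_i(z,4h)\le2nm_z(4h).$$

Also $m_z(4h)\le D^3\kappa^{-1}m_z(h)$. If $d(x,z)\le\epsilon h$, then

$$|\Delta_i(x,h)-\Delta_i(z,h)|\le\epsilon\operatorname{Lip}(K)\,\mathbb 1_{\mathcal B(z,2h)}(X_i)\le\epsilon\operatorname{Lip}(K)\,\kappa^{-1}\Delta_i(z,4h).$$

On the above event we thus have

$$\sum_i|\Delta_i(x,h)-\Delta_i(z,h)|\le C\epsilon\sum_i\Delta_i(z,h),$$

where $C$ depends only on $K$ and $D$. For $C\epsilon<1$, the normalized weight vectors at $x$ and at $z$ therefore differ by at most $2C\epsilon$ in $\ell^1$. Since $|Y_i|\le\sigma$, we obtain

$$\|\widehat r_h-r\|_S\le2C\sigma\epsilon+\epsilon+\omega(2h).$$

As $\epsilon$ is arbitrary, sufficiency follows.

*Necessity.* Assume the uniform convergence, and suppose that $V_n(S,h)\not\to0$. By (18), along a subsequence there are $2h$-separated sets $Z\subset S$ with $\sum_{z\in Z}v_n(\varphi_z(2h))\ge\eta$, for a fixed $\eta\in(0,1]$. Let $P$ be given by Lemma 3 with $r_0=0$, $a=\sigma$, $g_z=\sigma\mathbb 1_{\mathcal B(z,h)}$, $u_z=\varphi_z(2h)$, and weights $p_z\le v_n(u_z)/2$ whose sum is $\eta/2$.

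The convergence under the independent law with $Y=\sigma$ shows that, with probability tending to one, $\sum_i\Delta_i(z,h)>0$ for all $z\in Z$. This event depends only on the regressors, so it has the same probability under each $P_{\pm g_z}$. On it, $|\widehat r_h(z)|=\sigma$ almost surely under $P_{\pm g_z}$. Lemma 3 gives

$$P(\|\widehat r_h\|_S\ge\sigma)\ge\frac{\eta}{2e}-o(1).$$

Since $r=0$ under $P$, this is a contradiction. □

**Proof of Proposition 9.** Suppose that $(T_n)$ is such a sequence. We construct radii $a_k$ decreasing to zero and increasing integers $n_k$. Write $B_k=\mathcal B(x,a_k)$ and $g_k=(1-d(x,\cdot)/a_k)_+$. Let $(\xi_i^{(k)})_{i\ge1}$ be a stationary chain of symmetric signs, redrawn at each step with probability $1/n_k$. These chains are independent of each other and of $(X_i,U_i)$.

All the sequences below are defined by (15), with $\sigma=1$, $r_0=0$ and the same $(X_i,U_i)$. They are stationary and ergodic, because a countable product of mixing systems is mixing.

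Start with $a_1=1$. Given $a_1,\dots,a_k$ and $n_1,\dots,n_{k-1}$, consider the sequence built from

$$W_i^{(k)}=g_k+\sum_{l<k}\xi_i^{(l)}g_l\mathbb 1_{B_l\setminus B_{l+1}}.$$

Its regression operator is the Lipschitz function $g_k$, and $g_k(x)=1$. Choose $n_k$, larger than the previous ones, such that $T_{n_k}(x)>1/2$ with probability at least $3/4$ for this sequence. Then choose $0<a_{k+1}<a_k/2$ with $n_k\mu(B_{k+1})\le1/4$.

The final sequence is built from

$$W_i=\sum_{l\ge1}\xi_i^{(l)}g_l\mathbb 1_{B_l\setminus B_{l+1}},$$

and its regression operator is zero. Its first $n_k$ observations coincide with those of the $k$-th sequence when $\xi_1^{(k)}=\dots=\xi_{n_k}^{(k)}=1$ and none of $X_1,\dots,X_{n_k}$ lies in $B_{k+1}$. The first of these events has probability at least $1/(2e)$ and is independent of the $k$-th sequence. Hence, for the final sequence and every $k$,

$$P\Big(T_{n_k}(x)>\frac12\Big)\ge\frac1{2e}\Big(\frac34-\frac14\Big)=\frac1{4e}.$$

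This contradicts the convergence of $T_n(x)$ to zero. □
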